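\documentclass[a4paper]{amsart}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amssymb,enumerate,parskip}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Pb}{\overline{P}}
\DeclareMathOperator{\sech}{sech}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]

\title[The deep splitting filter with outlying observations]{Upper and lower bounds for the normalized deep splitting filter with outlying observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The deep splitting scheme of B{\aa}gmark, Andersson, Larsson, and Rydin approximates the unnormalized filtering density with order one, uniformly in the observations. It is shown that normalization destroys this uniformity, and the loss is quantified. The setting is that of smooth bounded coefficients, a prior of Gaussian type, Gaussian measurement noise, and exactly solved regressions. With $N$ steps between observations of size at most $R$, the total variation error is at most $e^{CR}/N$ in general, $CR^3/N$ for uniformly elliptic diffusions, and $C_\delta R^{1+\delta}/N$, for every $\delta>0$, for additive noise. Examples show that neither the exponential growth nor the exponents $3$ and $1$ can be lowered. The exponential example is two-dimensional, has a standard Gaussian prior and linear measurements, and satisfies the parabolic H\"ormander condition at every point, though not uniformly. In the worst case over a $C^r$-ball around its drift, every algorithm based on point evaluations of the drift needs a number of evaluations that is exponential in $R$.
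\end{abstract}

\maketitle

\section{Introduction}

A filter that is trained once and then used online has no control over the data it receives. Sensor faults and model errors produce observations that are very unlikely under the model. The posterior is then determined by the far tails of the prediction density, where a small absolute error can be a large relative one. It is therefore of interest to know how the error of a numerical filter depends on the observations.

Deep splitting was introduced for parabolic equations in \cite{Beck}. B{\aa}gmark, Andersson, Larsson, and Rydin \cite{BALR} combined it with Bayes' formula into an online filter for discretely observed diffusions. They proved that the unnormalized density converges with order one in the maximum norm, with a constant that does not depend on the data. The estimate for the deep BSDE filter in \cite{BAL} is uniform in the same sense. Inference, however, uses the normalized density, and \cite[Section~4.2.2]{BALR} indicates that the analysis carries over to it. We confirm this for each fixed observation sequence. The uniformity does not carry over, not even in the first numerical example of \cite{BALR}.

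Discretization errors of normalized filters have been estimated for a fixed observation sequence; see \cite{DJP} and, more recently, \cite{ELM}. The general stability theory for posteriors gives a constant proportional to the inverse of the normalizing constant \cite[Theorem~8]{Sprungk}. For observations of size $R$ this factor is typically $e^{cR^2}$, so that accuracy with $N$ steps is guaranteed only for $R$ up to order $\sqrt{\log N}$. The classical estimates for Euler--Maruyama densities \cite{BT} have the same limitation, since their Gaussian envelope is wider than the density. Kikuchi \cite[Proposition~2]{Kikuchi} observed that prediction and update do not amplify relative errors. We use this positivity principle too, and our task is to find the relative error that the steps create in the tails. We know of no earlier result that determines the growth in $R$. The slow convergence in \cite{HHJ} is a different phenomenon, as it relies on coefficients with unbounded derivatives.

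\subsection{Problem formulation}
Let $T>0$ and $t_k=kT/K$, $k=0,\dots,K$. The state $S$ in $\R^d$ and the observations $O_k$ in $\R^{d'}$ are modeled by
\begin{equation}\label{eq:model}
 \mathrm{d}S_t=\mu(S_t)\dd t+\sigma(S_t)\dd B_t,\qquad S_0\sim q_0,\qquad O_k\sim\mathcal N(h(S_{t_k}),Q),
\end{equation}
with likelihood $L(y_k,x)=\mathcal N(y_k;h(x),Q)$. Given data $y=(y_0,\dots,y_K)$, let $p_k$ be the unnormalized filtering density at time $t_k$, and let $\pi_k$ be its deep splitting approximation with $N$ steps between observations. Both are defined in \eqref{eq:rec} below. With $\widehat\phi=\phi/\int\phi$ and $\|y\|=\max_k\|y_k\|$, we study the total variation errors
\[
 \Err_N(y)=\max_{k\le K}\tfrac12\|\widehat p_k-\widehat\pi_k\|_{L^1(\R^d)},
 \qquad
 \Err_N^*(R)=\sup_{\|y\|\le R}\Err_N(y).
\]
Our main contribution is to determine how many steps keep $\Err_N^*(R)$ below a fixed tolerance. Under the assumptions of Section~\ref{sec:setting}, the answer is as follows.
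\begin{center}
\begin{tabular}{lll}
 Noise & Sufficient for every model & Necessary for some model\\ \hline
 additive & $C_\delta R^{1+\delta}$, any $\delta>0$ & $cR$\\
 uniformly elliptic & $CR^3$ & $cR^3$\\
 pointwise H\"ormander, as in \cite{BALR} & $e^{CR}$ & $e^{cR}$
\end{tabular}
\end{center}
The example in the last row has a curve that the state can cross in one direction only. The scheme leaks through this curve, and two observations of size $O(\log N)$ move almost all of the approximate posterior to the wrong side. A variant of the example shows that exponential cost cannot be avoided by any method that accesses the drift through point evaluations.

Section~\ref{sec:main} gives the setting and states the results. The upper bounds are proved in Section~\ref{sec:upper}. Section~\ref{sec:examples} constructs the examples.

\section{The normalized deep splitting filter and main results}\label{sec:main}

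\subsection{Notation}
We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for Euclidean inner products and norms, $\D^j$ for spatial derivatives of order $j$, and $z_+=\max(z,0)$. The space $C_{\mathrm b}^\infty$ consists of the smooth functions that are bounded together with all their derivatives. Probability densities are identified with their measures. The constants $c,C>0$ may depend on the model, including $K$ and $T$, but not on $N$, $R$, $x$, or $y$.

Let $V_1,\dots,V_d$ be the columns of $\sigma$ and $V_0=\mu-\frac12\sum_j\D V_jV_j$. The parabolic H\"ormander condition holds if $V_1,\dots,V_d$ and the iterated Lie brackets of $V_0,\dots,V_d$ span $\R^d$ at every point. It holds \emph{uniformly} if finitely many of these fields, $U_1,\dots,U_n$, satisfy $\sum_i\langle U_i(x),\xi\rangle^2\ge c\|\xi\|^2$ for all $x,\xi$. In \cite{BALR} the correction term in $V_0$ has the opposite sign. Our examples satisfy the condition with either sign.

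\subsection{Setting}\label{sec:setting}
The following assumptions hold throughout.
\begin{enumerate}[(i)]
\item The coefficients $\mu$ and $\sigma$ belong to $C_{\mathrm b}^\infty$.
\item The matrix $Q$ is positive definite and $\D h\in C_{\mathrm b}^\infty$.
\item The prior is a probability density $q_0=\exp(g_0-\frac12\|g\|^2)$, where $g_0,\D g\in C_{\mathrm b}^\infty$ and $\|g(x)\|\ge c\|x\|-C$.
\end{enumerate}
Every nondegenerate Gaussian satisfies (iii). Together with the H\"ormander condition, (i)--(iii) imply the assumptions of \cite{BALR}.

We put $a=\sigma\sigma^\top$ and use the auxiliary drift for which convergence is proved in \cite{BALR}:
\[
 b_i=-\mu_i+\sum_j\partial_ja_{ij},\qquad
 f=\frac12\sum_{i,j}\partial_{ij}a_{ij}-\sum_i\partial_i\mu_i.
\]
The Fokker--Planck operator is then $A^*=A_b+f$, where $A_b$ is the generator of
\[
 \mathrm dX_s=b(X_s)\dd s+\sigma(X_s)\dd W_s,\qquad X_0=x.
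\]
With $\tau=T/(KN)$, the exact prediction and one step of the scheme are
\[
 P_t\phi(x)=\E\Big[e^{\int_0^tf(X_s)\dd s}\phi(X_t)\Big],\qquad
 \Pb_\tau\phi(x)=\E\Big[\big((1+\tau f)\phi\big)\big(x+\tau b(x)+\sigma(x)W_\tau\big)\Big].
\]
The semigroup $P_t$ solves the Fokker--Planck equation and preserves integrals and the space $C_{\mathrm b}^\infty$. Writing $L_k=L(y_k,\cdot)$, we define
\begin{equation}\label{eq:rec}
 p_0=\pi_0=q_0L_0,\qquad p_k=L_kP_{T/K}\,p_{k-1},\qquad \pi_k=L_k\Pb_\tau^N\pi_{k-1}.
\end{equation}
Thus $\pi_k$ is the function $\overline\pi_{k,0}$ of \cite[Theorem~2.1]{BALR}. As in that theorem, the regressions are solved exactly. We only consider $N$ with $\tau\le1$ and $\tau\|f\|_\infty\le\frac12$, so that $\Pb_\tau$ is positive. By linearity, normalizing after every update gives the same $\widehat\pi_k$.

\subsection{Error bounds}
The upper bounds need no H\"ormander condition.

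\begin{theorem}\label{thm:upper}
Assume \textup{(i)--(iii)} and let $R\ge1$.
\begin{enumerate}[\upshape(a)]
\item We have $\Err_N^*(R)\le e^{CR}/N$.
\item If $a(x)\ge cI$ for all $x$, then $\Err_N^*(R)\le CR^3/N$.
\item If $\sigma$ is constant, possibly singular, then $\Err_N^*(R)\le C_\delta R^{1+\delta}/N$ for every $\delta>0$.
\end{enumerate}
\end{theorem}

In the next theorem the error tends to its largest possible value as $N\to\infty$.

\begin{theorem}\label{thm:lower}
There are models satisfying \textup{(i)--(iii)} and the parabolic H\"ormander condition with the following properties.
\begin{enumerate}[\upshape(a)]
\item For a model with $d=2$, $K=T=1$, $q_0=\mathcal N(0,I)$, and $h(x)=x$,
\[
 \Err_N^*(3\log N)\to1.
\]
For every integer $m\ge1$ there is also a model of this form that satisfies the H\"ormander condition uniformly and has $\Err_N^*(4N^{1/(4m)})\to1$.
\item For a uniformly elliptic model with $d=2$, $K=T=1$, and a nonlinear $h$, we have $\Err_N^*(R_N)\to1$ whenever $R_N^3/N\to\infty$.
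\item For the tanh process of \cite[Section~4.4]{BALR}, that is, $d=1$, $\mu=\tanh$, $\sigma=Q=1$, $h(x)=x$, and $q_0=\mathcal N(0,1)$, with any $K$ and $T$, we have $\Err_N^*(R_N)\to1$ whenever $R_N/N\to\infty$.
\end{enumerate}
\end{theorem}

The exponential growth is a property of the filtering problem itself. Keep $\sigma$, $q_0$, and $L$ from the first model in (a), and denote its drift by $\mu_*$. Let $\mathcal D_r$ be the set of $\mu\in C_{\mathrm b}^\infty$ that satisfy the H\"ormander condition and $\max_{j\le r}\|\D^j(\mu-\mu_*)\|_\infty\le1$. An \emph{algorithm with $n$ evaluations} knows the data and the whole model except $\mu$. It evaluates $\mu$, and any of its derivatives, at no more than $n$ points, which may be chosen adaptively and at random. It then returns a probability measure.

\begin{theorem}\label{thm:all}
For every $r\in\mathbb N$ there is $c_r>0$ such that, for all sufficiently large $R$, some $y$ with $\|y\|\le R$ has the following property. For every algorithm with at most $e^{c_rR}$ evaluations there is $\mu\in\mathcal D_r$ for which the expected total variation distance between the output and $\widehat p_1$ is at least $\frac13$.
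\end{theorem}

\subsection{Convergence for random data}
After normalization the rate depends on the distribution of the data. For $\alpha>0$, let $\Err_{N,\alpha}$ be the supremum of $\E[\Err_N(Y)]$ over all random $Y$ with $\E\|Y\|^\alpha\le1$.

\begin{corollary}
If the data $O$ follow \eqref{eq:model}, then $\|\Err_N(O)\|_{L^q(\Omega)}\le C_q/N$ for all $q<\infty$. In the three cases of Theorem~\ref{thm:upper} we have, respectively, for large $N$,
\[
 \Err_{N,\alpha}\le C(\log N)^{-\alpha},\qquad
 \Err_{N,\alpha}\le CN^{-\alpha/3}\ \ (\alpha\le3),\qquad
 \Err_{N,\alpha}\le C_\delta N^{-\alpha/(1+\delta)}\ \ (\alpha\le1).
\]
For the first model in Theorem~\ref{thm:lower}\textup{(a)} and the models in \textup{(b)} and \textup{(c)}, $\Err_{N,\alpha}$ is eventually at least $c(\log N)^{-\alpha}$, $cN^{-\alpha/3}$, and $cN^{-\alpha}$, respectively. The constants may depend on $\alpha$.
\end{corollary}

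\begin{proof}
The first claim follows from Theorem~\ref{thm:upper}(a), since $\|O\|$ has Gaussian tails. For the logarithmic bound, split the expectation at $\|Y\|=(\log N)/(2C)$ and use Markov's inequality. For the other two, use $\min(1,s)\le s^\theta$ with $\theta=\alpha/3$ and $\theta=\alpha/(1+\delta)$. By Theorem~\ref{thm:lower}, for a large fixed $\lambda$ and $R=3\log N$, $\lambda N^{1/3}$, or $\lambda N$, there is eventually a $y$ with $\|y\|\le R$ and $\Err_N(y)\ge\frac12$. Let $Y=y$ with probability $R^{-\alpha}$ and $Y=0$ otherwise.
\end{proof}

\begin{remark}
We do not decide whether $\delta$ can be removed in Theorem~\ref{thm:upper}\textup{(c)}. Under the uniform H\"ormander condition we rule out every polynomial bound whose degree is independent of the model, but we do not prove a polynomial upper bound.
\end{remark}

\section{Convergence proofs}\label{sec:upper}
We measure the error relative to a second filter, obtained by adding a small floor to the prior and to the likelihoods. This filter has almost the same mass as $p_k$, and its logarithmic derivatives are bounded on all of $\R^d$. Throughout the section we fix $R\ge1$ and $y$ with $\|y\|\le R$.

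\subsection{Preliminaries for the analysis}
Since $b$ and $\sigma$ are bounded,
\begin{equation}\label{eq:tail}
 \E\exp\Big(\theta\sup_{r\le s}\|X_r-x\|\Big)\le Ce^{Cs\theta^2},\qquad \theta\ge1,\ s\le T.
\end{equation}
For $\Lambda\ge1$, $\phi\in C_{\mathrm b}^\infty$, and $\omega>0$, we write $\phi\prec_\Lambda\omega$ if
\[
 \|\D^j\phi(x)\|\le C\Lambda^j\omega(x),\qquad x\in\R^d,\ j=0,\dots,8.
\]
We call $\omega$ a \emph{$\Lambda$-weight} if $\omega\prec_\Lambda\omega$. In that case $\log\omega$ is $C\Lambda$-Lipschitz, so \eqref{eq:tail} and Jensen's inequality give
\begin{equation}\label{eq:comp}
 c\,\omega\le P_s\omega\le C\omega\qquad\text{as long as $s\Lambda^2$ is bounded.}
\end{equation}

Let $\epsilon=e^{-C_1R^2}$ and $\rho(x)=(1+\|x\|^2)^{-d}$, and put $q_0^\epsilon=q_0+\epsilon\rho$ and $L_k^\epsilon=L_k+\epsilon$. We define $\omega_k\ge p_k$ by the recursion for $p_k$ in \eqref{eq:rec}, with $q_0^\epsilon$ and $L_k^\epsilon$ in place of $q_0$ and $L_k$.

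\begin{lemma}\label{lem:floor}
For a sufficiently large constant $C_1$ we have $\int\omega_k\le2\int p_k$ for all $k$. Moreover, $q_0,q_0^\epsilon\prec_Rq_0^\epsilon$ and $L_k,L_k^\epsilon\prec_RL_k^\epsilon$.
\end{lemma}

\begin{proof}
Jensen's inequality gives $\int p_k=\E\prod_{i\le k}L_i(S_{t_i})\ge e^{-CR^2}$. Since $L$ is bounded and $P_t$ preserves integrals, $\int(\omega_k-p_k)\le C\epsilon$. Neither constant depends on $C_1$, and the first claim follows.

With $z=\|Q^{-1/2}(y_k-h(x))\|$ we have $\|\D^jL_k\|\le C(1+z)^je^{-z^2/2}$. This is at most $CR^jL_k$ if $z^2\le4C_1R^2$, and at most $Ce^{-z^2/4}\le C\epsilon$ otherwise. For $q_0$ we argue in the same way with $z=\|g(x)\|$, using $(1+z)^8e^{-z^2/4}\le C\rho$ and $\|\D^j\rho\|\le C\rho$.
\end{proof}

For $t\in[t_k,t_{k+1}]$ we write $p_k(t)=P_{t-t_k}p_k$ and $\omega_k(t)=P_{t-t_k}\omega_k$. By the Markov property,
\begin{equation}\label{eq:FK}
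 p_k(t,x)=\E\Phi,\qquad \Phi=e^{\int_0^tf(X_s)\dd s}\,q_0(X_t)\prod_{i=0}^kL_i(X_{t-t_i}).
\end{equation}
Likewise $\omega_k(t,x)=\E\Phi^\epsilon$, where $\Phi^\epsilon$ is formed with $q_0^\epsilon$ and $L_i^\epsilon$. We put $\Theta=\Phi^\epsilon/\E\Phi^\epsilon$.

\begin{lemma}\label{lem:reg}
We have $p_k(t),\omega_k(t)\prec_\Lambda\omega_k(t)$, uniformly in $k$ and $t$, with $\Lambda=e^{CR}$. If $\sigma$ is constant or $a\ge cI$, then this holds with $\Lambda=R$.
\end{lemma}

\begin{proof}
The flow $x\mapsto X_s$ is smooth \cite{Kunita}. The chain rule and Lemma~\ref{lem:floor} give, for $1\le j\le8$,
\[
 \|\D^j\Phi\|+\|\D^j\Phi^\epsilon\|\le CR^jJ\Phi^\epsilon,\qquad
 J=\Big(1+\sum_{l=1}^8\Big(\sum_{i\le k}\|\D^lX_{t-t_i}\|+\int_0^t\|\D^lX_s\|\dd s\Big)\Big)^8.
\]
If $\sigma$ is constant, the derivatives of the flow solve ordinary differential equations. Then $J\le C$, which settles this case.

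In general, $U=\D^lX$ solves a linear SDE with bounded coefficients, whose inhomogeneous terms are bounded by a polynomial $\Pi$ in the norms of the lower derivatives. For $q\ge2$, It\^o's formula and Young's inequality give
\[
 \frac{\mathrm d}{\mathrm ds}\E(1+\|U_s\|^2)^{q/2}\le Cq^2\big(\E(1+\|U_s\|^2)^{q/2}+\E\Pi_s^q\big).
\]
By Gronwall's lemma and induction on $l$ we get $\|\D^lX_s\|_{L^q}\le e^{Cq}$, and hence $\|J\|_{L^q}\le e^{Cq}$. By Lemma~\ref{lem:floor}, $\Phi^\epsilon$ is within a factor $C\exp(CR\sup_s\|X_s-x\|)$ of the number $q_0^\epsilon(x)\prod_iL_i^\epsilon(x)$. Therefore \eqref{eq:tail} gives $\|\Theta\|_{L^2}\le e^{CR^2}$. The inequalities of Jensen and Cauchy--Schwarz now yield
\[
 \E[\Theta J]\le\big(\E[\Theta J^R]\big)^{1/R}\le\|\Theta\|_{L^2}^{1/R}\|J\|_{L^{2R}}\le e^{CR}.
\]
This proves the general case.

Finally, let $a\ge cI$. By Leibniz' rule and induction on $k$, it suffices to show that
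\begin{equation}\label{eq:commute}
 \|\D^jP_t\phi\|\le CP_t\Big(\sum_{i\le j}\|\D^i\phi\|\Big),\qquad \phi\in C_{\mathrm b}^\infty,\ j\le8,\ t\le T.
\end{equation}
We follow the Bochner argument for the strong gradient bound; see \cite{BGL} for $j=1$. Equip $\R^d$ with the metric $a^{-1}$ and its Levi-Civita connection $\nabla$. Then $A_b=\frac12\Delta+V$ for a vector field $V$. The Christoffel symbols, the curvature, and $V$ all belong to $C_{\mathrm b}^\infty$. Let $u=P_t\phi$ and $U=(u,\nabla u,\dots,\nabla^ju)$. The Riemannian norm $|U|$ is bounded and comparable to $\sum_{i\le j}\|\D^iu\|$. By the Ricci identities, the commutators of $\nabla^i$ with $\Delta$, $\nabla_V$, and $f$ have order at most $i$ and bounded coefficients. Thus
\[
 \partial_tU=\tfrac12\Delta U+\nabla_VU+\mathcal BU
\]
with a bounded field $\mathcal B$ of linear maps. Since $\nabla$ preserves the metric, $z=(|U|^2+\delta)^{1/2}$ satisfies $\partial_tz\le A_bz+Cz$ for all $\delta>0$. It\^o's formula gives $z(t,x)\le e^{Ct}\E z(0,X_t)$. We let $\delta\to0$ and use that $f$ is bounded to obtain \eqref{eq:commute}.
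\end{proof}

\subsection{Local convergence}
The next lemma is a weighted form of the local expansion of Talay and Tubaro \cite{TT}. The exponent $3$ in Theorem~\ref{thm:upper} is the order of the operator
\[
 \T\phi=\frac14\sum_{i,j,l,m}a_{ml}\,(\partial_ma_{ij})\,\partial_{ijl}\phi.
\]

\begin{lemma}\label{lem:local}
Let $\omega$ be a $\Lambda$-weight, $\phi\prec_\Lambda\omega$, and $\tau\Lambda^3\le\lambda$. Then, with $C$ depending on $\lambda$,
\[
 |\Pb_\tau\phi-P_\tau\phi+\tau^2\T\phi|\le C\tau^2\Lambda^2\omega,
 \qquad
 |\Pb_\tau\phi-P_\tau\phi|\le C\tau^2\Lambda^3P_\tau\omega.
\]
\end{lemma}

\begin{proof}
Fix $x$ and let $A_x$ be $A_b$ with its coefficients frozen at $x$. Then $\Pb_\tau\phi(x)=(e^{\tau A_x}(1+\tau f)\phi)(x)$. The upper bound in \eqref{eq:comp} also holds for $e^{sA_x}$. Taylor's formula in time therefore gives, at the point $x$,
\[
 \Pb_\tau\phi-P_\tau\phi=\sum_{j=0}^3\frac{\tau^j}{j!}\Big(A_x^j\big((1+\tau f)\phi\big)-(A_b+f)^j\phi\Big)+O(\tau^4\Lambda^8\omega).
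\]
The coefficients of $\tau^0$ and $\tau^1$ vanish. By the product rule, $A_b^2\phi-A_x^2\phi$ equals $2\T\phi$ at $x$, up to derivatives of order at most two. The coefficient of $\tau^2$ is thus $-\T\phi+O(\Lambda^2\omega)$. In the coefficient of $\tau^3$ the derivatives of order six cancel, so it is $O(\Lambda^5\omega)$. The coefficient of $\tau^4$ is $O(\Lambda^6\omega)$. Since $\tau^3\Lambda^5+\tau^4\Lambda^8\le(\lambda+\lambda^2)\tau^2\Lambda^2$, the first bound follows. The second follows from the first and \eqref{eq:comp}.
\end{proof}

\begin{lemma}\label{lem:stab}
Let $\omega(s)=P_s\omega$ be $\Lambda$-weights, uniformly for $s\le T/K$, and let $\tau\Lambda^3\le\lambda$. Suppose that $\beta\ge0$ and that the functions $e_0,\dots,e_N$ satisfy
\[
 |e_0|\le\beta\omega(0),\qquad |e_{n+1}-\Pb_\tau e_n|\le\beta\tau\,\omega((n+1)\tau).
\]
Then $|e_N|\le C\beta\,\omega(N\tau)$, with $C$ depending on $\lambda$.
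\end{lemma}

\begin{proof}
Lemma~\ref{lem:local} gives $\Pb_\tau\omega(n\tau)\le(1+C\tau)\omega((n+1)\tau)$. As $\Pb_\tau$ is positive, induction yields $|e_n|\le\beta(1+n\tau)(1+C\tau)^n\omega(n\tau)$.
\end{proof}

\subsection{Global convergence}
We have $\frac12\|\widehat p_k-\widehat\pi_k\|_{L^1}\le\|p_k-\pi_k\|_{L^1}/\|p_k\|_{L^1}$. By Lemma~\ref{lem:floor}, it follows that
\begin{equation}\label{eq:reduce}
 |p_k-\pi_k|\le\beta\omega_k\ \text{ for all }k\quad\Longrightarrow\quad\Err_N(y)\le2\beta.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:upper}\textup{(a)} and \textup{(b)}]
Take $\Lambda$ from Lemma~\ref{lem:reg}. We show that $\Err_N(y)\le C\tau\Lambda^3$. Since $\Err_N\le1$, we may assume that $\tau\Lambda^3\le1$. Suppose that $|p_k-\pi_k|\le C\tau\Lambda^3\omega_k$, which is true for $k=0$. The errors $e_n=\Pb_\tau^n\pi_k-p_k(t_k+n\tau)$ satisfy
\[
 e_{n+1}-\Pb_\tau e_n=(\Pb_\tau-P_\tau)p_k(t_k+n\tau).
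\]
Lemmas~\ref{lem:local} and \ref{lem:stab} give $|e_N|\le C\tau\Lambda^3\omega_k(t_{k+1})$. Multiplication by $L_{k+1}\le L_{k+1}^\epsilon$ completes the induction step, and \eqref{eq:reduce} applies.
\end{proof}

For additive noise $\T=0$, and the same argument gives $CR^2/N$. To gain another power of $R$ we use cancellation between the steps.

\begin{proof}[Proof of Theorem~\ref{thm:upper}\textup{(c)}]
We may assume that $\tau R^{1+\delta}\le c_\delta$ for a small constant $c_\delta\le1$. Fix $x$, $k\ge1$, and $t=t_k$, and let $\mathrm d\Q=\Theta\dd\mathbb P$. Let $Z_n$ be the Euler--Maruyama approximation of $X_{n\tau}$, driven by the same $W$. Then
\[
 \pi_k(x)=\E\Big[\prod_{n=1}^{kN}(1+\tau f(Z_n))\;q_0(Z_{kN})\prod_{i=0}^kL_i(Z_{(k-i)N})\Big].
\]
For $\varphi\in C_{\mathrm b}^\infty$ we introduce the quadrature error
\[
 I(\varphi)=\max_{n\le kN}\Big|\int_0^{n\tau}\varphi(X_s)\dd s-\tau\sum_{j<n}\varphi(X_{j\tau})\Big|,
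 \qquad I=\tau+I(f)+\sum_iI(b_i).
\]
Since $\sigma$ is constant, the discrete Gronwall lemma gives $\max_n\|X_{n\tau}-Z_n\|\le CI$. Comparing with \eqref{eq:FK} and using Lemma~\ref{lem:floor}, we obtain
\begin{equation}\label{eq:path}
 |\pi_k(x)-p_k(x)|\le C\omega_k(x)\,\E_\Q\big[RIe^{CRI}\big].
\end{equation}
We claim that, for every integer $m\ge2$,
\begin{equation}\label{eq:claim}
 I\le\tau\Xi+C_m(\tau R)^m,\qquad\text{where }\|\Xi\|_{L^q(\Q)}\le C_mq\ \text{ for all }q\ge2.
\end{equation}
If $(m-1)\delta\ge1$, then $R(\tau R)^m\le\tau R$, so \eqref{eq:claim} gives $RI\le\tau R(\Xi+C_m)$. For small $c_\delta$, the expectation in \eqref{eq:path} is then at most $C_\delta\tau R$, and \eqref{eq:reduce} finishes the proof.

To prove \eqref{eq:claim}, we first describe $X$ under $\Q$. Put $\ell(s,\cdot)=\log\omega_i(t-s,\cdot)$ when $t-s\in(t_i,t_{i+1}]$, and extend it to $s=t$ by continuity. The process $\zeta_s=R^{-1}\nabla\ell(s,X_s)$ is bounded by $C$, by Lemma~\ref{lem:reg}. The density process of $\Q$ is the stochastic exponential of $\int R\langle\zeta,\sigma\dd W\rangle$. Girsanov's theorem gives
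\[
 \mathrm dX=(b(X)+Ra\zeta)\dd s+\sigma\dd W^\Q.
\]
Between the observation times, $\partial_s\ell+A_b\ell+\frac12\langle a\nabla\ell,\nabla\ell\rangle+f=0$. We differentiate this equation in space and apply It\^o's formula to get
\[
 \mathrm d\zeta=-\big(\D b(X)^\top\zeta+R^{-1}\nabla f(X)\big)\dd s+\mathrm dM,
\]
where $M$ is a continuous $\Q$-martingale with $M_0=0$. In addition, $\zeta$ has at most $K$ jumps. Since $\zeta$ is bounded by $C$, so is $M$. The energy inequality \cite{Kazamaki} then gives $\E_\Q\langle M\rangle_t^n\le n!\,C^n$ for all $n$, that is, $\|\langle M\rangle_t\|_{L^q(\Q)}\le Cq$.

Let $G_s^j=\D^j\varphi(X_s)[a\zeta_s,\dots,a\zeta_s]$, $j\ge0$. These processes are bounded, and It\^o's formula gives
\[
 \mathrm dG^j=RG^{j+1}\dd s+\mathrm dU^j.
\]
Here $U^j$ is the sum of a continuous martingale and a process of finite variation. The bracket of the former and the variation of the latter are at most $C_j(1+\langle M\rangle_t)$. Let $\psi_0(r)=\frac12-(r-\lfloor r\rfloor)$, and let $\psi_{j+1}$ be the periodic primitive of $\psi_j$ with mean zero. The Burkholder--Davis--Gundy inequality, whose constant for continuous martingales is $O(\sqrt q)$, shows that
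\[
 \Xi_j=\sup_{r\le t}\Big|\int_0^r\psi_j(s/\tau)\dd U_s^j\Big|\quad\text{satisfies}\quad\|\Xi_j\|_{L^q(\Q)}\le C_jq.
\]

We now integrate by parts as in the Euler--Maclaurin formula. With $H_j=\int_0^{n\tau}\psi_j(s/\tau)\dd G_s^j$, the quadrature error up to time $n\tau$ equals $\frac\tau2(G_{n\tau}^0-G_0^0)+\tau H_0$. Moreover,
\[
 H_j-\int_0^{n\tau}\psi_j(s/\tau)\dd U_s^j
 =R\int_0^{n\tau}\psi_j(s/\tau)G_s^{j+1}\dd s
 =\tau R\Big(\big[\psi_{j+1}(s/\tau)G_s^{j+1}\big]_0^{n\tau}-H_{j+1}\Big).
\]
The last expression gives $|H_j|\le\Xi_j+C_j+\tau R|H_{j+1}|$, and the middle one gives $|H_{m-1}|\le\Xi_{m-1}+C_mR$. Hence
\[
 \tau|H_0|\le\tau\Big(C_m+\sum_{j<m}\Xi_j\Big)+C_m(\tau R)^m,
\]
which proves \eqref{eq:claim}.
\end{proof}

\section{Examples}\label{sec:examples}
We prove the three parts of Theorem~\ref{thm:lower} in reverse order, and then Theorem~\ref{thm:all}. As $\Err_N^*$ is nondecreasing, it suffices in (c) and (b) to find data of size $C\lambda N$ and $C(\lambda N)^{1/3}$, respectively, for which $\liminf_N\Err_N(y)$ tends to $1$ as $\lambda\to\infty$.

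\subsection{The tanh process}
Put $\beta=1-\tanh$. This function is positive and decreasing, with $\beta(z)\le2\min(1,e^{-2z})$. We have $b=\beta-1$ and $-2\beta\le f\le0$. Fix $\lambda>0$ and choose
\[
 v=\lambda/\tau,\qquad y_0=v+2(v-1)t_1,\qquad y_1=-v,\qquad y_k=0\quad(k\ge2).
\]
Then $p_0(z)\propto e^{-z^2+y_0z}$ and $L_1(x)\propto e^{-x^2/2-vx}$. After the Cameron--Martin shift $W_s\mapsto W_s+vs$, the Euler--Maruyama chain reads
\[
 Z_n=x+(v-1)n\tau+W_{n\tau}+\Gamma_n,\qquad\Gamma_n=\tau\sum_{j<n}\beta(Z_j).
\]
By the choice of $y_0$ and $y_1$, the factors $e^{vx}$ and $e^{vW_{t_1}}$ cancel, and
\begin{equation}\label{eq:tanh}
 \pi_1(x)\propto e^{-x^2/2}\,\E\Big[e^{v\Gamma_N-(x+W_{t_1}+\Gamma_N)^2}\prod_{n=1}^N(1+\tau f(Z_n))\Big].
\end{equation}

Let $W^*=\sup_{s\le t_1}|W_s|$. For $v\ge2$ we have $\beta(Z_j)\le\beta(x-W^*+j\lambda/2)$, and the sum of these bounds over $j\ge0$ is at most $C_\lambda(1+|x|+W^*)$. As $N\to\infty$, it follows that $\Gamma_N\to0$, that the product in \eqref{eq:tanh} tends to $1$, and that $Z_j\to x+j\lambda$ for each $j$. Dominated convergence, first in $j$ and then in $(W,x)$, shows that $\widehat\pi_1\to\nu_\lambda$ in $L^1$, where
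\[
 \nu_\lambda(x)\propto e^{-\kappa x^2+B_\lambda(x)},\qquad
 B_\lambda(x)=\lambda\sum_{j\ge0}\beta(x+j\lambda),\qquad
 \kappa=\frac12+\frac1{1+2t_1}.
\]
The same argument with $X$ in place of $Z$, and integrals over the rescaled time $vs$ in place of sums, gives $\widehat p_1\to\nu_0$. Here $B_0(x)=\int_x^\infty\beta$, so $\nu_0$ does not depend on $\lambda$.

Fix $A>0$ and let $\lambda\to\infty$. We have $B_\lambda\le\lambda\beta(-A)+o(1)$ on $[-A,\infty)$, whereas $B_\lambda\ge\lambda\beta(-A-1)$ on $[-A-2,-A-1]$. Hence $\nu_\lambda([-A,\infty))\to0$. Since $A$ is arbitrary, $\frac12\|\nu_\lambda-\nu_0\|_{L^1}\to1$. This proves Theorem~\ref{thm:lower}(c).\qed

\subsection{Brownian motion in curved coordinates}
In this example the posterior has two modes, on which the operator $\T$ acts with opposite signs. Define the diffeomorphism
\[
 w(x)=(2x_1+\sin x_1,\ x_2+\cos x_1),\qquad\varkappa=\det\D w=2+\cos x_1.
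\]
We take $\sigma=(\D w)^{-1}$ and $\mu=\frac12(\Delta w^{-1})\circ w$, so that $w(S)$ is a standard Brownian motion. The coefficients are smooth periodic functions of $x_1$, and $a\ge cI$. We complete the model by
\[
 K=T=1,\qquad q_0=\varkappa\,\mathcal N(w;0,I),\qquad h=\Big(\sqrt2\,w_1,\sqrt{1+w_2^2},\,w_2\Big),\qquad Q=2I.
\]
Fix $\lambda>0$ and let $R=(\lambda N)^{1/3}$, so that $\tau R^3=\lambda$. In this subsection constants may depend on $\lambda$, and $N$ is large.

Choose $y_0=0$. Then $L_0\propto e^{-\|w\|^2/2}$, and the exact prediction is, up to a constant factor,
\[
 p(t)=\varkappa\,\mathcal N\big(w;0,(t+\tfrac12)I\big).
\]
Put $u=-w/(t+\frac12)$, $\epsilon=e^{-2R^2}$, and $\omega(t)=p(t)+\epsilon\varkappa$. Since $A^*\varkappa=0$, we have $\omega(t)=P_t\omega(0)$. Furthermore,
\begin{equation}\label{eq:far}
 \|\D^jp\|\le C(1+\|u\|)^jp\quad(j\le8),\qquad (1+\|u\|)^8p\le C\epsilon\quad\text{if }\|u\|\ge4R.
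\end{equation}
Consequently $p(t),\omega(t)\prec_R\omega(t)$.

\emph{Step 1: an approximate solution of the modified equation.}
Since $\D\sigma[e]=-\sigma\,\D^2w[e,\cdot]\,\sigma$, the cubic form associated with $\T$, evaluated at $\xi=\D w^\top u$, is
\begin{equation}\label{eq:symbol}
 \tfrac14\langle\D a[a\xi]\xi,\xi\rangle=-\tfrac12\langle u,\D^2w[\sigma u,\sigma u]\rangle=-u_1^2\langle u,\chi\rangle,
 \qquad\chi=-\frac{(\sin x_1,\cos x_1)}{2\varkappa^2}.
\end{equation}
As a function of $w_1$, the vector $\chi$ has period $4\pi$ and mean $(0,\bar\chi)$, where
\[
 \bar\chi=-\frac1{8\pi}\int_0^{2\pi}\frac{\cos x_1}{2+\cos x_1}\dd x_1=\frac14\Big(\frac2{\sqrt3}-1\Big)>0.
\]
Let $\widetilde\chi(w_1)$ be a periodic primitive of $\chi-(0,\bar\chi)$. Let $\vartheta$ be smooth and compactly supported, with $\vartheta=1$ on the ball of radius $4$. Define
\[
 G=\vartheta(u/R)\big(\bar\chi\,t\,u_1^2u_2-u_1\langle u,\widetilde\chi(w_1)\rangle\big),\qquad\Psi=p\,e^{\tau G}.
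\]
The functions $G$ and $\partial_tG$ are $O(R^3)$, and their spatial derivatives of positive order are $O(R^2)$. Hence $\Psi\prec_R\omega$ and
\begin{equation}\label{eq:five}
 |\partial_t\T\Psi|+|A^*\T\Psi|\le CR^5\omega.
\end{equation}
With $\nabla$ and $\Delta$ taken in the variable $w$, we have $(\partial_t-\langle u,\nabla\rangle)u=0$, and therefore
\[
 (\partial_t-A^*)\Psi=\tau\Psi\Big(\partial_tG-\langle u,\nabla G\rangle-\tfrac12\Delta G-\tfrac\tau2\|\nabla G\|^2\Big)
 =\tau\Psi\Big(\vartheta(u/R)\,u_1^2\langle u,\chi\rangle+O(R^2)\Big).
\]
For $\|u\|\le4R$, the $x$-gradient of $\log\Psi$ is $\D w^\top u+O(1)$, and its second and third derivatives are $O(R)$. There \eqref{eq:symbol} gives $\T\Psi=\Psi(-u_1^2\langle u,\chi\rangle+O(R^2))$. For $\|u\|\ge4R$, both $(\partial_t-A^*)\Psi$ and $\tau\T\Psi$ are $O(\tau\epsilon)$ by \eqref{eq:far}. Thus, on all of $\R^2$,
\begin{equation}\label{eq:resid}
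 |(\partial_t-A^*+\tau\T)\Psi|\le C\tau R^2\omega.
\end{equation}

\emph{Step 2: the scheme follows $\Psi$.}
By Duhamel's formula and \eqref{eq:resid},
\[
 \Psi(t+\tau)-P_\tau\Psi(t)=-\tau\int_0^\tau P_{\tau-s}\T\Psi(t+s)\dd s+O\big(\tau^2R^2\omega(t+\tau)\big).
\]
By \eqref{eq:five} and \eqref{eq:comp}, the integrand differs from $\T\Psi(t)$ by at most $C\tau R^5\omega(t+\tau)$, and $\tau R^5=\lambda R^2$. Lemma~\ref{lem:local} therefore gives
\[
 |\Psi(t+\tau)-\Pb_\tau\Psi(t)|\le C\tau^2R^2\omega(t+\tau).
\]
Also $|\Psi(0)-p(0)|\le C\tau R^2\omega(0)$. By Lemma~\ref{lem:stab},
\begin{equation}\label{eq:cramer}
 \big|\Pb_\tau^Np(0)-p(1)e^{\tau G(1)}\big|\le CR^{-1}\omega(1).
\end{equation}

\emph{Step 3: the update.}
Let $\theta=\frac12(\frac25)^3\bar\chi\lambda$ and $y_1=(\sqrt2R,\,2R,\,10\theta/(3R))$, so that $\|y\|\le3R$. Up to a factor that is independent of $x$,
\[
 L_1=\exp\Big(-\tfrac12(w_1-R)^2-\tfrac12\Big(\sqrt{1+w_2^2}-R\Big)^2\Big)\exp\Big(\frac{5\theta w_2}{3R}\Big).
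\]
With this normalization, $\int L_1\varkappa\le C$ and $\int L_1p(1)\ge e^{-R^2}$. The floor in \eqref{eq:cramer} is thus negligible, and
\[
 \|\pi_1-p_1e^{\tau G(1)}\|_{L^1}=o(\|p_1\|_{L^1}).
\]
In the variable $w$, the measure $p_1$ is even in $w_2$ except for the last factor of $L_1$. By Laplace's method, $w/R$ concentrates under $\widehat p_1$ at the two points $\frac35(1,\pm1)$, with limiting weights proportional to $e^{\pm\theta}$. At these points $u/R=-\frac25(1,\pm1)$, and the bounded function $\tau G(1)$ tends to $\mp2\theta$. The limiting weights under $\widehat\pi_1$ are therefore proportional to $e^{\mp\theta}$. It follows that $\liminf_N\Err_N(y)\ge\tanh\theta$, which tends to $1$ as $\lambda\to\infty$. This proves Theorem~\ref{thm:lower}(b).\qed

\subsection{A one-way barrier}\label{sec:barrier}
Let $v(x)=x_2-\cos x_1$. For $\eta\in C_{\mathrm b}^\infty(\R)$ we consider
\[
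 \mu(x)=\begin{pmatrix}0\\ \eta(x_1)-\frac12\cos x_1\end{pmatrix},\qquad
 \sigma(x)=\begin{pmatrix}1&0\\-\sin x_1&\tanh v(x)\end{pmatrix},
\]
with $K=T=1$, $q_0=\mathcal N(0,I)$, $h(x)=x$, and $Q=\varrho I$. The first component $S^1$ is a Brownian motion independent of $B^2$, and $v_t=v(S_t)$ solves
\begin{equation}\label{eq:v}
 \mathrm dv_t=\eta(S_t^1)\dd t+\tanh(v_t)\dd B_t^2.
\end{equation}
Let $\mathcal X$ be the stochastic exponential of $\int_s^\cdot(\tanh v_r/v_r)\dd B_r^2$, whose integrand is bounded by $1$. Then
\begin{equation}\label{eq:voc}
 v_t=\mathcal X_t\Big(v_s+\int_s^t\mathcal X_r^{-1}\eta(S_r^1)\dd r\Big).
\end{equation}
In particular, if $\eta\ge0$, the state never leaves $H=\{v\ge0\}$ once it is there.

In the coordinates $(x_1,v)$ we have $V_1=\partial_{x_1}$ and $V_0=(\eta(x_1)-\frac12\tanh v\sech^2v)\partial_v$. Taking the bracket of $V_0$ with $V_1$ a total of $j\ge1$ times gives $\pm\eta^{(j)}\partial_v$. The H\"ormander condition thus holds if, at every point, some derivative of $\eta$ of positive order is nonzero. This is the case for nonconstant real analytic $\eta$, and by compactness the condition is uniform if $\eta$ is also periodic. With the sign convention of \cite{BALR}, the same criterion applies to $\eta-\cos$.

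The data are
\[
 y_0=(x_*,2R),\qquad y_1=(x_*,-R),\qquad x_*\in2\pi\mathbb Z,\quad|x_*|\le R.
\]
We drop the constant factor of the likelihood, so that $L_k=e^{-\|y_k-x\|^2/(2\varrho)}$. From now on, $c$ and $C$ depend neither on $\varrho$ nor on $\eta$; note that $f$ does not depend on $\eta$. The variance $\varrho$ is fixed and small in terms of these constants, and $R$ is large in terms of $\varrho$.

The predictions $P_1p_0$ and $\Pb_\tau^Np_0$ are bounded by $C$, and $\int_HL_1\le2\pi\varrho\,e^{-(R-1)^2/(2\varrho)}$. Hence, for $\phi=p_1$ and for $\phi=\pi_1$,
\begin{equation}\label{eq:crit}
 \int\phi\ge e^{-CR^2}\quad\Longrightarrow\quad\widehat\phi(H)\to0\quad\text{as }R\to\infty.
\end{equation}
The first lemma says that the state can get exponentially close to the barrier, or leave it from such a distance, with probability $e^{-CR^2}$.

\begin{lemma}\label{lem:steer}
Let $\ell=\log|\sinh|$ and $\frac13\le s'-s\le1$. Let $z,z'$ have the same sign, with $e^{-R}\le|z|,|z'|\le3R$. Condition on $v_s=z$ and on a path of $S^1$ that satisfies $|\eta(S^1)|\le\min(1,e^{-4}|z|,e^{-4}|z'|)$ on $[s,s']$. Then, with probability at least $e^{-CR^2}$, the process $v$ keeps its sign on $[s,s']$ and $|\ell(v_{s'})-\ell(z')|\le3$. In particular, $|v_{s'}-z'|\le3$ on this event.
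\end{lemma}

\begin{proof}
As long as $v_t\ne0$, equation \eqref{eq:v} gives
\[
 \mathrm d\ell(v_t)=\mathrm dB_t^2+\big(\eta(S_t^1)\coth v_t-\tfrac12\sech^2v_t\big)\dd t.
\]
Let $\gamma$ be affine with $\gamma(s)=\ell(z)$ and $\gamma(s')=\ell(z')$. Its slope is at most $CR$ in absolute value. By the Cameron--Martin formula, $\ell(z)+B_t^2-B_s^2$ stays within $1$ of $\gamma(t)$ with probability at least $e^{-CR^2}$. While $|\ell(v_t)-\gamma(t)|\le4$, we have $|\sinh v_t|\ge|\eta(S_t^1)|$, so the drift is bounded by $\sqrt2+\frac12<2$. On the event above, $|\ell(v_t)-\gamma(t)|$ therefore never exceeds $3$. Finally, $|\ell'|\ge1$.
\end{proof}

\begin{lemma}\label{lem:exact}
If $0\le\eta\le1$, then $\widehat p_1(H)\to1$ as $R\to\infty$.
\end{lemma}

\begin{proof}
If $S_1\notin H$, then $S_0\notin H$, and so $\|S_0-y_0\|\ge2R-1$. Thus
\[
 \int_{H^c}p_1=\E\big[L_0(S_0)L_1(S_1);S_1\notin H\big]\le e^{-(2R-1)^2/(2\varrho)}.
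\]
On the other hand, suppose that $\|S_0-y_0\|\le1$ and $\sup_{t\le1}|B_t^1|\le1$, and apply Lemma~\ref{lem:steer} on $[0,1]$ with $z'=e^4$. We obtain an event of probability at least $e^{-CR^2}$ on which $\|S_1-y_1\|\le R+C$. Hence $\int p_1\ge e^{-CR^2-(R+C)^2/(2\varrho)}$. The claim follows since $\varrho$ is small.
\end{proof}

The scheme behaves differently, because its steps follow the tangent of the curved barrier. This produces noise of intensity $\sqrt\tau$ across it.

\begin{lemma}\label{lem:leak}
Let $R=R_N\ge\log N$ with $R^2/N\to0$, and suppose that $0\le\eta\le N^{-1/2}$ on $[x_*-2/R,x_*+2/R]$. Then $\widehat\pi_1(H)\to0$ as $N\to\infty$.
\end{lemma}

\begin{proof}
We have $\tau=1/N$ and $b=(0,\,-\frac12\cos x_1-\eta+2\tanh v\sech^2v)$. Consider one Euler--Maruyama step from a point with $|x_1-x_*|\le2/R$, with Brownian increment $\sqrt\tau(\xi_1,\xi_2)$. We write $\Delta$ for increments. Taylor expansion of the cosine gives
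\[
 \Delta v=\sqrt\tau\,\xi_2\tanh v+\frac\tau2(\xi_1^2-1)\cos x_1+\tau(2\tanh v\sech^2v-\eta)+O(\tau^{3/2}|\xi_1|^3).
\]

We first change variables to make the chain uniformly elliptic. Put
\[
 \varsigma(v)=\sqrt{\tanh^2v+\tau},\qquad F(v)=\int_0^v\frac{\mathrm dz}{\varsigma(z)},\qquad\theta=\frac{\Delta v}{\varsigma(v)}.
\]
Since $\varsigma\ge\max(|\tanh v|,\sqrt\tau)$ and $0\le\eta\le\sqrt\tau$,
\[
 \theta=\sqrt\tau\,\Gamma+O\big(\tau(1+|\xi_1|^3)\big),\qquad
 \Gamma=\frac{\tanh v}{\varsigma}\,\xi_2+\frac{\sqrt\tau\cos x_1}{2\varsigma}(\xi_1^2-1).
\]
The function $\varsigma$ is $1$-Lipschitz, so $|\Delta F-\theta|\le\theta^2$ if $|\theta|\le\frac12$. Otherwise $F'\le\tau^{-1/2}$ gives $|\Delta F-\theta|\le C\tau^{-1/2}|\theta|^3$. Hence
\begin{equation}\label{eq:incr}
 \Delta(x_1,F(v))=\sqrt\tau\,\Xi+O_{L^4}(\tau),\qquad\Xi=(\xi_1,\Gamma).
\end{equation}
The vector $\Xi$ is centered and has bounded fourth moments. Its components are uncorrelated, with variances at least $\frac18$, because $\cos x_1\ge\frac12$. For a centered variable $\zeta$, H\"older's inequality gives $\E\zeta_+=\frac12\E|\zeta|\ge\frac12(\E\zeta^2)^{3/2}(\E\zeta^4)^{-1/2}$. Therefore
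\begin{equation}\label{eq:nondeg}
 \E\langle e,\Xi\rangle_+^2\ge c\qquad\text{for all unit vectors }e.
\end{equation}

Next we force the chain through a thin tube, by a discrete form of the barrier argument of Krylov and Safonov \cite{KS}. Start the chain $Z_n$ at a point $x$ in the rectangle $|x_1-x_*|\le1/R$, $|x_2+R|\le1$, and let $Y_n=(Z_n^1,F(v(Z_n)))$. Let $\gamma$ be affine with $\gamma(0)=Y_0$ and $\gamma(1)=(x_1,F(2R))$. Since $|F(v)|\le C(|v|+\log N)$ and $\log N\le R$, its speed is at most $CR$. Define
\[
 D_n=R\big(Y_n-\gamma(n\tau)\big),\qquad G_n=1-\|D_n\|^2,\qquad\varepsilon=R\sqrt\tau\to0.
\]
If $G_n>0$, then $|Z_n^1-x_*|\le2/R$. Conditionally on the past, \eqref{eq:incr} then gives
\[
 \Delta G_n=-2\varepsilon\langle D_n,\Xi\rangle+O_{L^2}(\varepsilon^2).
\]
Writing $\E_n$ for the conditional expectation, we get $\E_n\Delta G_n\ge-C\varepsilon^2$. If also $G_n\le\frac12$, then \eqref{eq:nondeg} gives $\E_n(\Delta G_n)_+^2\ge c\varepsilon^2$. For $G\ge0$ and all real $z$ we have $(G+z)_+^2\ge G^2+2Gz+z_+^2$. Thus, on $\{G_n>0\}$,
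\[
 \E_n(G_{n+1})_+^2\ge G_n^2-C\varepsilon^2G_n+c\varepsilon^2\mathbf 1_{\{G_n\le1/2\}}\ge(1-C'\varepsilon^2)G_n^2.
\]
In the last step we used Young's inequality if $G_n\le\frac12$, and $G_n\le2G_n^2$ otherwise. Since $G_0=1$ and $G_N\le1$, iteration gives
\[
 \mathbb P(G_n>0\text{ for all }n\le N)\ge(1-C'\varepsilon^2)^N\ge e^{-CR^2}.
\]

On this event $\|Z_N-y_0\|\le3$, because $F'\ge1/\sqrt2$. So $p_0(Z_N)\ge e^{-CR^2}$ there, and $\prod_n(1+\tau f(Z_n))\ge c$. Consequently $\pi_1\ge e^{-CR^2}$ on the rectangle, whose area is $4/R$. Now \eqref{eq:crit} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}\textup{(a)}]
Take $\eta=\sech$, $R=\log N$, and $x_*\in(R-2\pi,R]$. Then $\eta\le C/N$ within distance $1$ of $x_*$, and $\|y\|\le3\log N$. For the uniform examples, take $\eta=\sin^{2m}$, $x_*=0$, and $R=2N^{1/(4m)}$. Then $\eta\le(2/R)^{2m}=N^{-1/2}$ on $[-2/R,2/R]$, and $\|y\|=4N^{1/(4m)}$. In both cases Lemmas~\ref{lem:exact} and \ref{lem:leak} give $\Err_N(y)\ge\widehat p_1(H)-\widehat\pi_1(H)\to1$.
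\end{proof}

\subsection{A hidden opening in the barrier}
We finally prove Theorem~\ref{thm:all}. Hiding a bump from an algorithm is the classical method for complexity lower bounds; see \cite{Novak}. The point here is that an exponentially small bump moves the whole posterior.

Let $\mu_*$ correspond to $\eta=\sech$, and take the data of Section~\ref{sec:barrier} with $x_*\in(R-2\pi,R]$. Let $\psi(z)=e^{-1/(1-z^2)}$ for $|z|<1$ and $\psi(z)=0$ otherwise. With $\delta=e^{-R/(2r+8)}$, define
\[
 \eta_z(x_1)=\sech x_1-\delta^{r+1}\psi\Big(\frac{x_1-z}\delta\Big),\qquad z\in[x_*+3,x_*+4].
\]
Outside $(z-\delta,z+\delta)$, all derivatives of $\eta_z$ agree with those of $\sech$. Inside, $\eta_z$ is real analytic, and it is not constant, as its derivatives at the endpoints show. The same reasoning applies to $\eta_z-\cos$. The H\"ormander condition therefore holds, and the corresponding drift $\mu_z$ belongs to $\mathcal D_r$ for large $R$.

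We claim that $\widehat p_1(H)\to0$ for the drift $\mu_z$, uniformly in $z$. Start from $\|S_0-y_0\|\le1$, which has probability at least $e^{-CR^2}$. We require the following of $S^1$:
\begin{itemize}
\item it stays within $2$ of $x_*$ on $[0,\frac13]\cup[\frac23,1]$, and within $6$ of $x_*$ on $[0,1]$;
\item it spends time at least $\delta^2$ within $\delta/2$ of $z$.
\end{itemize}
This has conditional probability at least $c$, by the strong Markov property at the hitting time of $z$ and Brownian scaling. We condition on such a path. On the first and last thirds of the time interval we then have $|\eta_z(S^1)|\le Ce^{-R}$.

On $[0,\frac13]$ we use Lemma~\ref{lem:steer} with target $e^{-R/2}=\delta^{r+4}$. With probability at least $e^{-CR^2}$ we get $0<v_{1/3}\le C\delta^{r+4}$. On $[\frac13,\frac23]$ we use \eqref{eq:voc} with $s=\frac13$. By Doob's inequality, $c\le\mathcal X\le C$ on this interval with conditional probability at least $\frac12$. On that event,
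\[
 -C\delta^{r+1}\le v_{2/3}/\mathcal X_{2/3}\le C\delta^{r+4}+Ce^{-R}-c\delta^{r+3},
\]
so $-1\le v_{2/3}\le-e^{-R/2}$ for large $R$. On $[\frac23,1]$ we use Lemma~\ref{lem:steer} with target $-R$. Altogether, with probability at least $e^{-CR^2}$, both $\|S_0-y_0\|$ and $\|S_1-y_1\|$ are at most $C$. Hence $\int p_1\ge e^{-CR^2}$, and \eqref{eq:crit} proves the claim.

By the claim and Lemma~\ref{lem:exact}, the posteriors for $\mu_*$ and $\mu_z$ are at total variation distance $1-o(1)$. Choose $\lfloor1/(2\delta)\rfloor$ values of $z$ such that the strips $\{|x_1-z|<\delta\}$ are disjoint. Run an algorithm with at most $\delta^{-1/2}$ evaluations on $\mu_*$. For one of these values of $z$, the probability of an evaluation in the strip is $O(\delta^{1/2})$. Outside this event the algorithm, with the same random choices, returns the same measure for $\mu_*$ and for $\mu_z$. By the triangle inequality, the two expected errors sum to at least $1-o(1)$, so one of them is at least $\frac13$ for large $R$. Since $\|y\|\le3R$, replacing $R$ by $R/3$ proves Theorem~\ref{thm:all} with $c_r=1/(12r+48)$.\qed

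\end{document}
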